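# A Sharp Population Threshold for Decomposed Risk-Limiting Dynamic Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Callaway and Tomlin design variance-constrained contracts for direct load control by solving one risk-sensitive problem per customer. This paper determines how many customers that decomposition can serve. We work in their model, in which the price is lognormal and mean-reverting. We assume binding risk limits, nondegenerate forecast errors, regular coefficients, and a unique time at which the log-price has its largest variance $v_*$. As the load-serving entity's risk aversion $\theta$ tends to zero, there is an explicit critical size $N\sim(2/v_*)\log(1/\theta)$ that is sharp to within one customer. Below it, the total loss relative to the optimum vanishes. Above it, the loss per customer diverges. For fixed $\theta$, the loss with $n$ customers is asymptotic to $v_*n^2/(2\theta)$. We also find the order of the critical size under a large price cap when demand is under-procured. Finally, we determine how far the decomposition can be improved. A stop-loss design has vanishing loss per customer whenever $n=o(1/\theta)$. No design that writes each contract without the other customers' data can guarantee a larger range, even if it knows $n$.

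## I. Introduction

A load-serving entity buys its customers' unforecast demand at a volatile real-time price. Yang, Callaway and Tomlin [1] let the entity share this risk through contracts that specify a load control strategy and a compensation; see also [2]. Each customer is guaranteed a minimum mean payoff and a maximum variance, and the entity maximizes a risk-sensitive criterion with coefficient $\theta$. The intended programs have $10^3$–$10^5$ customers, so the joint problem is replaced by one problem per customer. This decomposition is supported in [1] by an a posteriori suboptimality ratio and by the observation that the ratio tends to one as $\theta\to0$. How small $\theta$ must be for a given population is left open.

Several lines of work concern related questions. Stop-loss contracts go back to Borch [3] and Arrow [4]. Chi, Zhou and Zhuang [5] characterize the optimal contract for a single bounded loss under a variance constraint. Our Lemma 2 uses their first-order condition and adds uniform estimates for unbounded losses. Demand response contracts under moral hazard are studied for one consumer in [6], and for a continuum of consumers with common noise in [7]. Le Ny and Feron [8] study how the critical risk parameter of a linear tracking system depends on the number of agents. These works do not evaluate separately optimized variance contracts that share a price. To our knowledge, the a posteriori ratio remains the only guarantee for the decomposition.

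In this paper, we compute the loss of the decomposition. The mechanism is that an optimal one-customer contract leaves the entity with about $\theta^{-1}\log X$ of a large cost $X$. When $n$ such amounts are added and exponentiated, the criterion becomes an $n$th joint moment of the costs. Under a common lognormal price, this moment grows like $\exp(v_*n^2/2)$. Under the assumptions of Section II, we obtain the following results.

1. For fixed $\theta$, the decomposition loses $(v_*n^2-n\log n)/(2\theta)+O(n)$, although the optimal risk-adjusted cost is only $O(n)$ (Theorem 1).
2. As $\theta\to0$, it changes from asymptotically exact to unboundedly bad per customer within one customer of an explicit size
$$N=\frac2{v_*}\log\frac1\theta+\frac1{v_*}\log\log\frac1\theta+O(1)$$
(Theorem 2).
3. With under-procured demand and a price cap $\bar\lambda\to\infty$, $\bar\lambda\le\theta^{-2}$, the critical size has order $(\log\bar\lambda)^2/\log(1+\theta\bar\lambda)$ (Theorem 3).
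4. The largest range in which any customer-by-customer design can guarantee vanishing loss per customer is $n=o(1/\theta)$ (Proposition 1 and Theorem 4).

The first two results hold for every population that meets the assumptions. They allow heterogeneous customers, nonlinear dynamics and on/off controls.

Section II states the model. Section III analyzes the compensation of one customer. Section IV locates the critical size, and Section V proves the lower bound for all decoupled designs.

## II. The Setting

### A. Energy Price and Customers' Loads

Let $W^0,\dots,W^n$ be independent standard Brownian motions on $[0,T]$. We write $\mathbb E_0$ for expectation conditional on $W^0$. The real-time price is $\lambda_t=e^{w_t}$, where $w_0$ is deterministic and
$$dw_t=r_0(\nu(t)-w_t)\,dt+\sigma_0(t)\,dW^0_t .$$
Put $m(t)=\mathbb Ew_t$ and $v(t)=\operatorname{Var}w_t$.

Customer $i$ has a controlled load with dynamics $dx^i_t=f_i(x^i_t,u^i_t)dt$ and comfort level $r_i(x^i_t,u^i_t)$. The control takes values in a compact set $\mathcal U^i$ and is progressively measurable with respect to $(W^0,W^i)$. The customer's other loads have forecast $l_i(t)$ and forecast error $\tilde\sigma_i(t)dW^i_t$. The power procured for this customer a day ahead is $p_i(t)$.

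When the two parties' payoffs [1, (7)–(10)] are added, the tariff and the compensation cancel. The sum for customer $i$ is $-X_i$, where
$$X_i=\int_0^T\big[\lambda_t(u^i_t+l_i(t)-p_i(t))-r_i(x^i_t,u^i_t)\big]dt+\int_0^T\lambda_t\tilde\sigma_i(t)\,dW^i_t . \tag{1}$$
We call $X_i$ the *exposure*.

### B. Risk-Limiting Contracts

Customer $i$'s payoff must have mean at least $b_i$ and variance at most $S_i$. Any surplus in the mean can be removed by lowering the compensation, so we write this payoff as $b_i-Z_i$. The compensation is an arbitrary function of $(W^0,W^i)$. Choosing it therefore amounts to choosing a *transfer* $Z_i$, measurable with respect to $(W^0,W^i)$, such that
$$\mathbb EZ_i=0,\qquad \mathbb EZ_i^2\le S_i .$$

Let $R_\alpha(Y)=\alpha^{-1}\log\mathbb Ee^{\alpha Y}$ and let $0<\theta\le1$. Up to sign and the constant $\sum b_i$, the design problem [1, (14)] is
$$V_n=\inf_{u,Z}R_\theta\Big(\sum_{i=1}^n(X_i-Z_i)\Big). \tag{2}$$
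The *gap* of a contract is the amount by which its cost in (2) exceeds $V_n$.

A design is *decoupled* if contract $i$ depends only on $\theta$, $n$, $i$, the price model and customer $i$'s own data. The decomposition in [1, Section IV-B] is the decoupled design that minimizes $R_\theta(X_i-Z_i)$ for each $i$. In the notation used there, $Z_i=-\int\gamma^i\,dW^{(i)}$.

To avoid assuming that optimal controls exist, we allow any control whose one-customer value is within $\theta$ of the infimum, together with the optimal transfer for that control. We call the result a *decomposed contract* and denote its gap by $G_n$. Exact solutions are included.

### C. Assumptions

Fix constants $K,\kappa>0$.

**(A1)** We have $r_0>0$, $\nu$ is bounded, $\sigma_0$ is continuous, and $v$ has a unique maximizer $t_*$ in $[0,T]$.

**(A2)** Under every admissible control, $|u^i+l_i-p_i|$, $|r_i(x^i,u^i)|$ and $|\tilde\sigma_i|$ are at most $K$. Moreover, $\tilde\sigma_i$ is $K$-Lipschitz, $\tilde\sigma_i(t_*)\ge1/K$, and $S_i\ge\kappa$.

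**(A3)** The risk limits bind: the controls of the decomposed contract satisfy $\operatorname{Var}X_i\ge S_i+\kappa$.

Assumptions (A1) and (A2) are in force throughout. Assumption (A3) is in force whenever $G_n$ appears. It holds for all small enough positive risk shares, as shown after Lemma 4.

Put
$$v_*=v(t_*),\quad g=v'(t_*),\quad h=\sigma_0(t_*)^2,\quad \mu_*=m(t_*)-\frac12\int_0^1\log(g+hx)\,dx .$$
Then $t_*>0$ and $g\ge0$, with $g=0$ if $t_*<T$. Since $v'=\sigma_0^2-2r_0v$, we have $h=g+2r_0v_*>0$. Every constant volatility $\sigma_0\neq0$ satisfies (A1), with $t_*=T$ and $v_*=\sigma_0^2(1-e^{-2r_0T})/(2r_0)$.

Unless stated otherwise, positive constants $c,C$ and all error terms depend only on the price model, $K$ and $\kappa$. We write
$$L=\log(1/\theta),\qquad Q=\Big(\int_0^T\lambda_t^2\,dt\Big)^{1/2}.$$
Given $W^0$, the pairs $(X_i,Z_i)$ are independent, and the stochastic integral in (1) is Gaussian with standard deviation at most $KQ$. Hence there is a constant $B$ such that, for every control,
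$$\mathbb E_0|X_i|\le C(1+Q),\qquad \|X_i\|_4\le B. \tag{3}$$

## III. Compensation for a Single Customer

We first analyze a stop-loss transfer. It serves both as a comparison and as an alternative design. The constants in Lemmas 1 and 2 depend only on $B$ and $\kappa$.

**Lemma 1.** *Let $0<\|X\|_4\le B$ and $S\ge\kappa$. Put $d=2\|X\|_4^2/\sqrt S$ and $Z^{\rm s}=(X-d)_+-\mathbb E(X-d)_+$. Then $\|Z^{\rm s}\|_2\le\sqrt S/2$, $X-Z^{\rm s}\le C$ almost surely, and*
$$R_\alpha(X-Z^{\rm s})\le\mathbb EX+C\min\{\alpha,1\}\qquad\text{for all }\alpha>0 .$$

*Proof.* The first claim follows from $(X-d)_+\le X^2/d$. The second follows from $X-Z^{\rm s}=\min\{X,d\}+\mathbb E(X-d)_+$, and it gives the third for $\alpha\ge1$. For $\alpha\le1$, the centered variable $Y=X-Z^{\rm s}-\mathbb EX$ is bounded above, so $e^{\alpha Y}\le1+\alpha Y+C\alpha^2Y^2$. Take expectations. ∎

Let $e_i$ be the infimum of $\mathbb EX_i$ over controls. The *stop-loss design* gives each customer a control with $\mathbb EX_i\le e_i+\theta$ and the transfer of Lemma 1. It is decoupled and does not use $n$.

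**Proposition 1.** *The gap of the stop-loss design and the difference $V_n-\sum_ie_i$ both lie in $[0,\,Cn\min\{n\theta,1\}]$.*

*Proof.* Jensen's inequality gives $V_n\ge\sum e_i$. Hölder's inequality and Lemma 1 give
$$R_\theta\Big(\sum_i(X_i-Z_i^{\rm s})\Big)\le\sum_iR_{n\theta}(X_i-Z_i^{\rm s})\le\sum_ie_i+Cn\min\{n\theta,1\}.\qquad∎$$

We now describe the optimal transfer. Equation (4) below is the exponential-utility form of the condition in [5, Theorem 3.8].

**Lemma 2.** *Let $\|X\|_4\le B$, $\kappa\le S\le\operatorname{Var}X-\kappa$ and $0<\alpha\le B$. There is a unique minimizer $Z$ of $R_\alpha(X-Z)$ subject to $\mathbb EZ=0$ and $\mathbb EZ^2\le S$. Its value $\rho$ satisfies $0\le\rho-\mathbb EX\le C\alpha$. For some $k\in[c,C]$, the variable $D=\alpha Z/k$ satisfies*
$$\alpha(X-\rho)=\log(1+D)+kD,\qquad \frac1k=\sqrt{\frac{\operatorname{Var}X}{S}}-1+O(\alpha). \tag{4}$$
*For every feasible $Z'$ and every $U\in L^2$,*
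$$R_\alpha(X-Z'+U)\ge\rho+\frac{\alpha}{2k}\|Z'-Z\|_2^2-C\|U\|_2 . \tag{5}$$

*Proof.* For $k>0$, the map $d\mapsto\log(1+d)+kd$ is an increasing bijection from $(-1,\infty)$ onto $\mathbb R$. The first equation in (4) thus defines $D$ for each pair $(k,\rho)$, and
$$\frac{\alpha(X-\rho)}{1+k}\le D,\qquad D_+\le\frac{\alpha(X-\rho)_+}{k},\qquad |D|\le\frac{\alpha|X-\rho|}{k}. \tag{6}$$
By strict monotonicity and dominated convergence, there is a unique $\rho=\rho(k)$ with $\mathbb ED=0$. Put $Z=kD/\alpha$. For the same reasons, $\rho$ and $\|Z\|_2$ are continuous in $k$. Since $e^{\alpha(X-Z-\rho)}=1+D$, we have $\rho=R_\alpha(X-Z)\ge\mathbb EX$.

Apply Jensen's inequality under the probability measure $(1+D)d\mathbb P$. For centered $Z'\in L^2$, it gives
$$
\begin{aligned}
R_\alpha(X-Z'+U)&\ge\rho+\mathbb E[(1+D)(Z-Z'+U)]\\
&=\rho+\frac{\alpha}{2k}\big(\|Z\|_2^2-\|Z'\|_2^2+\|Z-Z'\|_2^2\big)+\mathbb E[(1+D)U].
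\end{aligned}\tag{7}
$$

It remains to find $k\in[c,C]$ with $\|Z\|_2^2=S$. Taking $Z'=Z^{\rm s}$ and $U=0$ in (7), we obtain
$$\rho-\mathbb EX+\frac{\alpha}{2k}\big(\|Z\|_2^2-S/4\big)\le C\alpha .$$
Hence $\|Z\|_2^2<S$ at a small constant $k=k_0$, and $\rho-\mathbb EX\le C\alpha$ for all $k\ge k_0$.

For $k\ge k_0$, we also have
$$|\log(1+D)-D|\le C\alpha^2(X-\rho)^2/k .$$
If $D\ge-1/2$, this holds because the left side is at most $D^2$. Otherwise, the left side is at most $\alpha|X-\rho|$, and $\alpha|X-\rho|\ge k/2$. It follows that $\|X-\rho-(1+1/k)Z\|_2\le C\alpha/k$. After centering,
$$\Big|\sqrt{\operatorname{Var}X}-(1+1/k)\|Z\|_2\Big|\le C\alpha/k .$$
Thus $\|Z\|_2^2>S$ at a large constant $k=k_1$, and some $k\in[k_0,k_1]$ gives equality. For this $k$, the last display proves the second part of (4). Inequality (7) proves (5), optimality and uniqueness. ∎

Apply Lemma 2 with $\alpha=\theta$ to each customer of a decomposed contract, and denote the resulting quantities by $\rho_i,k_i,D_i$.

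**Corollary 1.** *Let $\Pi_n=\mathbb E\prod_{i=1}^n(1+D_i)$. Then*
$$\big|G_n-\theta^{-1}\log\Pi_n\big|\le Cn\min\{n\theta,1\}.$$

*Proof.* The decomposed contract has cost $\sum\rho_i+\theta^{-1}\log\Pi_n$. Proposition 1 for one customer gives $e_i\le\rho_i\le e_i+C\theta$. Subtract $V_n$ and apply Proposition 1 for $n$ customers. ∎

## IV. Critical Population Size of the Decomposition

### A. Joint Moments of the Exposures

To locate the threshold within one customer, we need the logarithm of a $j$th moment with error $o(j)$. We begin with $Q$. Integration over ordered times is classical for exponential functionals of Brownian motion [9]. General moment bounds for Gaussian exponential functionals appear in [10].

For $\delta>0$, let $Q_\delta^2$ be the integral of $\lambda_t^2$ over $\{t\in[0,T]:|t-t_*|>\delta\}$. Since $\|\lambda_t\|_j=e^{m(t)+v(t)j/2}$, Minkowski's inequality gives, for $j\ge2$,
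$$\|Q\|_j\le Ce^{v_*j/2},\qquad \|Q_\delta\|_j\le Ce^{v_\delta j/2}\quad\text{with }v_\delta<v_* . \tag{8}$$

**Lemma 3.** *As the integer $j$ tends to infinity,*
$$\psi(j):=\log\mathbb EQ^j=\frac{v_*}2j^2-\frac j2\log j+\mu_*j+o(j).$$

*Proof.* First let $j=2q$. Put $A=Q^2-Q_\delta^2$ and $\Gamma(s,t)=\operatorname{Var}(w_t-w_s)$. The Gaussian moment formula gives
$$\mathbb EA^q=q!\int\exp\Big(2\sum_lm(t_l)+2q\sum_lv(t_l)-2\sum_{l<l'}\Gamma(t_l,t_{l'})\Big)dt, \tag{9}$$
where $t_1<\dots<t_q$ range over the times within $\delta$ of $t_*$. For $s<t$,
$$\Gamma(s,t)=(1-e^{-r_0(t-s)})^2v(s)+\int_s^te^{-2r_0(t-z)}\sigma_0(z)^2dz .$$

Fix $\epsilon\in(0,1)$. Choose $\delta<t_*$ so small that, on the domain of (9), we have $|m(t_l)-m(t_*)|\le\epsilon$ and
$$(1-\epsilon)h\le\frac{\Gamma(t_l,t_{l'})}{t_{l'}-t_l}\le h+\epsilon,$$
$$v(t_q)-(g+\epsilon)(t_q-t_l)\le v(t_l)\le v_*-(1-\epsilon)g(t_q-t_l).$$
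The spacings $y_l=t_{l+1}-t_l$ satisfy
$$\sum_l(t_q-t_l)=\sum_{l<q}ly_l,\qquad \sum_{l<l'}(t_{l'}-t_l)=\sum_{l<q}l(q-l)y_l .$$
Set $\omega_l(g,h)=2l\,(gq+h(q-l))$. Integrating each spacing over $(0,\infty)$ yields
$$\mathbb EA^q\le T\,q!\,e^{2v_*q^2+2q(m(t_*)+\epsilon)}\prod_{l<q}\frac1{(1-\epsilon)\,\omega_l(g,h)} .$$

For the lower bound, restrict (9) to $t_q\in[t_*-q^{-2},t_*]$ and $\sum y_l\le\delta/2$. On this set, $v(t_q)\ge v_*-Cq^{-2}$. Independent exponential variables with rates $\omega_l(g+\epsilon,h+\epsilon)$ have total mean $O(q^{-1}\log q)$. By Markov's inequality, the restriction on $\sum y_l$ therefore retains at least half of the integral over the spacings when $q$ is large. Hence
$$\mathbb EA^q\ge c\,q^{-2}q!\,e^{2v_*q^2+2q(m(t_*)-\epsilon)}\prod_{l<q}\frac1{\omega_l(g+\epsilon,h+\epsilon)} .$$

Both products are evaluated by the identity
$$q!\prod_{l<q}\omega_l(g,h)^{-1}=q\,(2q)^{1-q}\prod_{l<q}(g+hl/q)^{-1}.$$
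The averages $q^{-1}\sum_{l<q}\log(g+hl/q)$ converge to $\int_0^1\log(g+hx)dx$, also when $g=0$. This integral is continuous in $g\ge0$ and $h>0$. By (8) and the lower bound, $\|Q_\delta^2\|_q=o(\|A\|_q)$, so $\|Q^2\|_q\sim\|A\|_q$. Letting $q\to\infty$ and then $\epsilon\to0$ proves the claim for even $j$.

For odd $j$, convexity of $\psi$ gives
$$\tfrac32\psi(j-1)-\tfrac12\psi(j-3)\le\psi(j)\le\tfrac12\psi(j-1)+\tfrac12\psi(j+1),$$
and both bounds have the stated expansion. ∎

These moments are dominated by the price near $t_*$. Over a short interval, the forecast error dominates the drift in (1), so the control drops out of the next estimate. Put $s_i=\tilde\sigma_i(t_*)/\sqrt{2\pi}$.

**Lemma 4.** *Uniformly over sets $I$ of $j$ customers, their controls, and constants $M_i\in[-B,e^{3v_*j/4}]$,*
$$\log\mathbb E\prod_{i\in I}(X_i-M_i)_+=\psi(j)+\sum_{i\in I}\log s_i+o(j).$$

*Proof.* Fix a small $\delta\in(0,1)$. By the Cauchy–Schwarz inequality, the time integral in (1) has absolute value at most $C(1+\sqrt\delta\,Q+Q_\delta)$. Given $W^0$, the stochastic integral is a centered Gaussian variable. Its standard deviation differs from $\tilde\sigma_i(t_*)Q$ by at most $K\delta Q+2KQ_\delta$. Therefore
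$$\big|\mathbb E_0(X_i-M)_+-s_iQ\big|\le C(1+\sqrt\delta\,Q+Q_\delta)+|M|, \tag{10}$$
with $C$ independent of $\delta$. By conditional independence, the expectation in the lemma equals $\mathbb E\prod_I\mathbb E_0(X_i-M_i)_+$.

For the upper bound, we may take $M_i=-B$. By (10), the expectation is at most
$$\Big(\prod_Is_i\Big)\big\|(1+C\sqrt\delta)Q+CQ_\delta+C\big\|_j^j .$$
By (8) and Lemma 3, this norm is at most $(1+C\sqrt\delta+o(1))\|Q\|_j$.

For the lower bound, let $\mathcal E=\{Q>e^{4v_*j/5},\ Q_\delta\le\sqrt\delta\,Q\}$. Since $\psi(j)-\psi(j-1)=v_*j+o(j)$, we have
$$\mathbb E[Q^j;\mathcal E^c]\le e^{4v_*j/5}\,\mathbb EQ^{j-1}+\delta^{-j/2}\,\mathbb EQ_\delta^j=o(\mathbb EQ^j).$$
On $\mathcal E$, (10) gives $\mathbb E_0(X_i-M_i)_+\ge(1-C\sqrt\delta)s_iQ$ for large $j$. The expectation is thus at least $\frac12(1-C\sqrt\delta)^je^{\psi(j)}\prod_Is_i$. Let $\delta\to0$. ∎

For one fixed large $j$, the event $\mathcal E$ has positive probability, and on it $\mathbb E_0(X_i-\mathbb EX_i)_+\ge1$. Hence $\operatorname{Var}X_i\ge\mathbb P(\mathcal E)$ for every control. This bound does not depend on $\kappa$, so (A3) holds whenever $S_i$ and $\kappa$ are small enough.

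### B. The Gap and the Threshold

Define
$$a_i=e^{\mu_*}\frac{\tilde\sigma_i(t_*)}{\sqrt{2\pi}}\Big(\sqrt{\frac{\operatorname{Var}X_i}{S_i}}-1\Big)\in[c,C].$$
For a set $I$ of $j$ customers, let
$$\Phi_I=\frac{v_*}2j^2-\frac j2\log j+\sum_{i\in I}\log(\theta a_i).$$
We write $\Phi_n$ when $I=\{1,\dots,n\}$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) For fixed $\theta$, as $n\to\infty$,*
$$G_n=\frac{v_*n^2-n\log n}{2\theta}+O(n),$$
*where the implied constant may depend on $\theta$.*

*(ii) There is $\epsilon=\epsilon(\theta)$, tending to zero with $\theta$, such that for all small $\theta$ and all $n\ge2$,*
$$\frac1\theta\log\big(1+e^{\Phi_n-\epsilon n}\big)-Cn^2\theta\;\le\;G_n\;\le\;\frac1\theta\log\big(1+e^{\Phi_n+\epsilon n}\big)+Cn^2\theta .$$

*Proof.* (i) By (3), (6) and conditional independence,
$$(c\theta)^n\,\mathbb E\prod_i(X_i-\rho_i)_+\le\Pi_n\le C^n\,\mathbb E(1+Q)^n .$$
Apply Lemmas 3 and 4 and Corollary 1.

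(ii) We first separate the positive parts of the $D_i$. Let $P_\pm=\sum_i(D_i)_\pm$. We claim that
$$\prod_i(D_i)_+-P_+P_-\;\le\;\prod_i(1+D_i)-1-\sum_iD_i\;\le\;\frac{P_-^2}2+\sum_{|I|\ge2}\prod_{i\in I}(D_i)_+ . \tag{11}$$
If every $D_i$ is positive, the left inequality follows by expansion. Otherwise, it follows from $\prod(1+D_i)\ge(1+P_+)(1-P_-)$. For the right inequality, expand $\prod(1+(D_i)_+)$ and use
$$0\le\prod_i(1-(D_i)_-)\le\min\{1,\,1-P_-+P_-^2/2\}.$$

Let $H_I=\mathbb E\prod_{i\in I}(D_i)_+$, and write $H_n$ for the full set. Since $\mathbb ED_i=0$ and $\|D_i\|_2\le C\theta$, inequality (11) and the bound $\Pi_n\ge H_n$ imply
$$(1-Cn^2\theta^2)_++H_n\;\le\;\Pi_n\;\le\;1+Cn^2\theta^2+\sum_{|I|\ge2}H_I . \tag{12}$$
We split the last sum at $n_0=3L/(2v_*)$.

*Sets of size $2\le j\le n_0$.* By (3), (6) and (8),
$$H_I\le(C\theta e^{v_*j/2})^j,\qquad\text{and}\qquad\theta e^{v_*j/2}\le\theta^{1/4}.$$
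Suppose that $n\le L^2$. These sets then contribute at most $\sum_{2\le j\le n_0}(Cn\theta e^{v_*j/2})^j$. The terms with $j<10$ total $O(n^2\theta^2)$. Each remaining term is at most $\theta^{j/5}$, so these total $O(\theta^2)$. If instead $n>L^2$, each $H_I$ is at most one, and the contribution is at most $2^n\le e^{\Phi_n}$.

In particular, Corollary 1 gives
$$G_n\le Cn^2\theta\qquad\text{for }n\le n_0. \tag{13}$$
For $2\le n\le n_0$, we also have $e^{\Phi_n}\le(C\theta e^{v_*n/2})^n=O(\theta^2)$ and $G_n\ge0$. This proves (ii) in that range. From now on, let $n>n_0$.

*Sets of size $j>n_0$.* The inequality $\log(1+D)\le\theta D+L$, together with (4) and (6), gives
$$\frac{\theta}{k_i+\theta}\Big(X_i-\rho_i-\frac L\theta\Big)_+\le(D_i)_+\le\frac\theta{k_i}(X_i-\rho_i)_+ .$$
For small $\theta$, we have $\rho_i+L/\theta\le\theta^{-9/8}\le e^{3v_*j/4}$. Lemma 4 therefore applies to both sides. With the formula for $1/k_i$ in (4), it yields
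$$\log H_I=\Phi_I+o(j)$$
uniformly as $\theta\to0$.

Adding one customer to a set of size $l>n_0$ increases $\Phi$ by at least
$$v_*l-L-\tfrac12\log(l+1)-C\ge v_*l/4 .$$
Thus $\Phi_I\le\Phi_n-(n-j)v_*n/8$, and
$$\sum_{|I|>n_0}e^{\Phi_I}\le e^{\Phi_n}\big(1+e^{-v_*n/8}\big)^n\le2e^{\Phi_n}.$$

Put $x=Cn^2\theta^2$ and $E_\pm=e^{\Phi_n\pm\epsilon n}$ for a suitable $\epsilon(\theta)\to0$. Then (12) becomes
$$(1-x)_++E_-\le\Pi_n\le1+x+E_+ .$$
Hence $\log\Pi_n\le\log(1+E_+)+x$. We also have $\log\Pi_n\ge\log(1+E_-)-2x$. This is immediate for $x\le1/2$. For $x>1/2$, it holds because $n\ge c/\theta$ and so $E_-\ge1$. Corollary 1 completes the proof. ∎

Near the threshold, each additional customer multiplies $e^{\Phi_n}$ by $\theta^{-1+o(1)}$. The transition is therefore abrupt.

**Theorem 2.** *Assume (A1)–(A3). Let $a$ be the geometric mean of $a_1,\dots,a_n$, and set*
$$N=\frac2{v_*}\log\frac1{\theta a}+\frac1{v_*}\log\Big(\frac2{v_*}\log\frac1\theta\Big)-1 .$$
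*Fix $\eta\in(0,1)$. As $\theta\to0$, uniformly over populations,*
$$G_n\le\theta^{\eta-o(1)}\quad\text{if }n\le N-\eta,\qquad\qquad \frac{G_n}n\ge\theta^{-\eta+o(1)}\quad\text{if }n\ge N+\eta .$$

*Proof.* We have $\Phi_n=nF(n)$, where
$$F(x)=\frac{v_*}2(x-N-1)-\frac12\log\frac{v_*x}{2L}.$$
Since $N\sim2L/v_*$, it follows that, uniformly for $|x-N|\le2$,
$$x\,(F(x)\pm\epsilon)=(x-N-1+o(1))L . \tag{14}$$

The function $x(F(x)+\epsilon)$ is convex on $[n_0,N-\eta]$. At $n_0$ it is below $-2L$, because $F(n_0)=-L/4+O(\log L)$. At $N-\eta$ it equals $-(1+\eta+o(1))L$. Theorem 1(ii) and (13) give the first claim.

For $N+\eta\le n\le N+2$, the second claim follows from Theorem 1(ii), (14) and $n=O(L)$. For $n>N+2$, note that $F(N+2)\to v_*/2$ and that $F'\ge v_*/4$ on $[N+2,\infty)$. Hence
$$F(n)-\epsilon\ge\frac{v_*}4(n-N-1)\ge\frac{v_*n}{4(N+2)} .$$
Theorem 1(ii) now gives, for small $\theta$,
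$$\frac{G_n}{n}\ge\frac{v_*n}{4(N+2)\theta}-Cn\theta\ge\frac{v_*}{8\theta}.\qquad∎$$

For identical customers with identical contracts, $N$ does not depend on $n$. Taking $\eta<1/2$ then leaves at most one population size unclassified. The load dynamics, comfort functions and day-ahead procurement enter $N$ only through the variances $\operatorname{Var}X_i$.

The ratio in [1, Proposition 1] divides the objective of the decomposed contract by the optimal risk-neutral payoff. If that payoff is positive and of order $n$, Theorem 2 and Proposition 1 show that the ratio tends to $1$ for $n\le N-\eta$ and to $-\infty$ for $n\ge N+\eta$. The convergence noted in [1] thus holds for each fixed $n$, but it requires $\theta$ to be exponentially small in $n$.

For a sense of scale, take $\theta=10^{-2}$ as in [1] and the illustrative value $v_*=1/4$. The leading term $2L/v_*$ is then about $37$. This figure omits the lower-order terms and is not a certified threshold at that value of $\theta$.

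### C. Markets with a Price Cap

Actual markets cap the price, so we next show that the failure does not require unbounded prices. Call a customer *under-procured* if $u+l_i(t)-p_i(t)\ge1/K$ for all $u\in\mathcal U^i$ and all $t$.

**Theorem 3.** *Replace $\lambda_t$ in (1) by $\min\{\lambda_t,\bar\lambda\}$, where $\bar\lambda\le\theta^{-2}$ and $\bar\lambda\to\infty$ as $\theta\to0$. Assume (A1)–(A3), and let all customers be under-procured. Put*
$$\bar N=\frac{(\log\bar\lambda)^2}{\log(1+\theta\bar\lambda)} .$$
*Then $\bar N=o(1/\theta)$. For suitable constants $c,C$ and small $\theta$,*
$$\frac{G_n}n\le Cn\theta\to0\quad\text{if }n\le c\bar N,\qquad\quad\frac{G_n}n\ge\frac c\theta\log(1+\theta\bar\lambda)\to\infty\quad\text{if }n\ge C\bar N .$$

*Proof.* The bounds (3) are uniform in the cap, so Section III applies. Moreover,
$$\theta^{-1}\log(1+\theta\bar\lambda)\ge\tfrac12\min\{\bar\lambda,\theta^{-1}\}\ge\tfrac12\bar\lambda^{1/2},$$
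which gives $\theta\bar N\to0$ and both stated limits. Put $d_i=\mathbb E_0D_i>-1$. Then $\mathbb Ed_i=0$ and $\Pi_n=\mathbb E\prod(1+d_i)$.

For the upper bound, let $y=\min\{\sup_t|w_t|,\log\bar\lambda\}$. By (3) and (6), $|d_i|\le z:=C\theta e^y$. Expanding the product gives
$$\Pi_n\le1+\mathbb E[(1+z)^n-1-nz]\le1+n^2\,\mathbb E[z^2(1+z)^n].$$
On $[0,2L]$, the function $x\mapsto\log(1+\theta e^x)/(1+x^2)$ is within absolute constant factors of a nondecreasing function. One such function equals $\theta e^x/(1+x^2)$ on $[0,L]$ and $(1+x-L)/(1+L^2)$ on $[L,2L]$. Comparing the values at $y$ and at $\log\bar\lambda$, we obtain
$$n\log(1+z)\le C(n/\bar N)(1+y^2).$$
By Fernique's theorem, the continuous Gaussian process $w$ satisfies $\mathbb E\exp(c_0\sup_t w_t^2)<\infty$ for some $c_0>0$. Thus $\Pi_n\le1+Cn^2\theta^2$ when $n/\bar N$ is below a small constant. Apply Corollary 1.

For the lower bound, fix $s<T$ with $v(s)>0$. The process $(w_t-e^{-r_0(t-s)}w_s)_{t\ge s}$ is continuous and independent of $w_s$. Consequently,
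$$\mathbb P\big(w\ge\log\bar\lambda\text{ on }[s,T]\big)\ge\tfrac12\,\mathbb P\big(w_s\ge e^{r_0T}(\log\bar\lambda+C)\big)\ge e^{-C(\log\bar\lambda)^2}.$$
On this event, under-procurement gives $\mathbb E_0X_i-\rho_i\ge c\bar\lambda$. By (6), we then have $1+d_i\ge1+c\theta\bar\lambda\ge(1+\theta\bar\lambda)^c$, where we take $c\le1$. Hence
$$\log\Pi_n\ge cn\log(1+\theta\bar\lambda)-C(\log\bar\lambda)^2 .$$
For $n\ge C\bar N$, the claim follows from Corollary 1, whose error is $O(n)$. ∎

## V. The Limit of Decoupled Contract Design

By Proposition 1, the stop-loss design has vanishing gap per customer whenever $n=o(1/\theta)$. This range is exponentially larger than the range in Theorem 2. One might hope to extend it further, for instance by using the coefficient $n\theta$ in each subproblem. We show that no decoupled design can guarantee this.

We return to the uncapped price. Let $\Lambda=\int_0^T\lambda_tdt$, which is unbounded, and put
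$$S_0=\mathbb E\big[(\Lambda/K-K\,\mathbb E\Lambda-2KT)_+^2\big]>0 .$$
The *$\epsilon$-scaled version* of a customer has all powers, forecast errors and comfort levels multiplied by $\epsilon$, and its risk share multiplied by $\epsilon^2$. Its exposures and feasible transfers are $\epsilon$ times those of the original customer.

**Theorem 4.** *Assume (A1). Fix an under-procured customer that satisfies (A2) and has risk share $S<S_0$. For every $\beta>0$, there are $\epsilon,c>0$ such that the following holds for all small $\theta$ and $n=2\lceil\beta/\theta\rceil$. Every decoupled design has gap at least $cn$ on some population of $n$ customers, each of which is a copy of this customer or of its $\epsilon$-scaled version.*

*Proof.* Call the two types large and small. Constants in this proof may depend on $\beta$ and $S$, but not on $\epsilon$, $\theta$ or the design. Put $q=n/2$.

*Two populations.* Let $(X_i,Z_i)$ be the exposure and transfer that the design assigns to a large customer in position $i$. Let $\bar X$ and $\bar Z$ be the averages of $\mathbb E_0X_i$ and $\mathbb E_0Z_i$ over all $n$ positions.

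There is a set $I_1$ of $q$ positions whose corresponding averages are within $C\sqrt\theta$ of $\bar X$ and $\bar Z$ in $L^2$. Indeed, choosing one position from each of $q$ disjoint pairs, independently and uniformly, gives expected squared error $O(1/q)$. Let $I_2=\{1,\dots,n\}$. For $j=1,2$, population $j$ has large customers in $I_j$ and small customers elsewhere. Because the design is decoupled, a large customer in position $i$ receives $(X_i,Z_i)$ in either population.

We have $\bar X\ge\Lambda/K-KT$ and $\mathbb E\bar X\le K\mathbb E\Lambda+KT$, so $\operatorname{Var}\bar X\ge S_0$. After adjusting $B$ and $\kappa$, we may apply Lemma 2 to $\bar X$ with
$$\alpha_j=|I_j|\theta\in[\beta,2\beta+2].$$
Denote the optimal transfer by $Z^{(j)}$ and its value by $\rho^{(j)}$.

*The two optimal transfers are separated.* By (4) and (6), when $\bar X$ is large,
$$\bar X-Z^{(j)}=\alpha_j^{-1}\log\bar X+O(1).$$
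Since $\alpha_2=2\alpha_1$, there is a constant $x_0$ such that $Z^{(2)}-Z^{(1)}\ge1$ on $\{\bar X\ge x_0\}$. This event has probability at least $p_0:=\mathbb P(\Lambda\ge K(x_0+KT))>0$. Therefore
$$\max_{j=1,2}\|\bar Z-Z^{(j)}\|_2^2\ge p_0/4 . \tag{15}$$

*Cost of the design.* Let $Y^{(j)}$ be the total exposure minus the total transfer in population $j$. Then
$$\mathbb E_0Y^{(j)}/|I_j|=\bar X-\bar Z+U_j,\qquad \|U_j\|_2\le C(\epsilon+\sqrt\theta).$$
The variable $\bar Z$ is centered and satisfies $\|\bar Z\|_2^2\le S$. Conditional Jensen's inequality and (5) give
$$\frac{R_\theta(Y^{(j)})}{|I_j|}\ge\rho^{(j)}+c\|\bar Z-Z^{(j)}\|_2^2-C(\epsilon+\sqrt\theta). \tag{16}$$

*A better contract for population $j$.* Keep all controls. Give each small customer its stop-loss transfer. By Lemma 1 and scaling, its exposure minus its transfer is at most $C\epsilon$.

For $i\in I_j$, put $\xi_i=X_i-\mathbb E_0X_i$. With $M=\theta^{-1/3}$, let
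$$\xi_i'=\xi_i\mathbf 1_{|\xi_i|\le M}-\mathbb E_0\big[\xi_i\mathbf 1_{|\xi_i|\le M}\big].$$
By (3), $\|\xi_i-\xi_i'\|_2\le C/M$. Let $\Delta=|I_j|^{-1}\sum_{i\in I_j}\mathbb E_0X_i-\bar X$, so that $\|\Delta\|_2\le C\sqrt\theta$. With $Z^{\rm s}$ the stop-loss transfer for $\bar X$, define
$$Z_i'=(1-\tau)Z^{(j)}+\tau Z^{\rm s}+(\xi_i-\xi_i')+(\Delta-\mathbb E\Delta).$$
This variable is centered and depends only on $(W^0,W^i)$. Its $L^2$ norm is at most $(1-\tau/2)\sqrt S+C\theta^{1/3}$. It is therefore feasible when $\tau$ is a large enough constant multiple of $\theta^{1/3}$. Furthermore,
$$\sum_{i\in I_j}(X_i-Z_i')=|I_j|\Big[(1-\tau)(\bar X-Z^{(j)})+\tau(\bar X-Z^{\rm s})+\mathbb E\Delta\Big]+\sum_{i\in I_j}\xi_i' .$$

Given $W^0$, the $\xi_i'$ are independent and centered, and each lies in an interval of length $2M$. Hoeffding's lemma gives $\mathbb E_0e^{\theta\xi_i'}\le e^{\theta^2M^2/2}$. Using $\bar X-Z^{\rm s}\le C$ and the convexity of $R_{\alpha_j}$, we find that the optimal value for population $j$ satisfies
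$$\frac{V_n}{|I_j|}\le\rho^{(j)}+C(\epsilon+\theta^{1/3}). \tag{17}$$

By (15)–(17), the gap in one of the two populations is at least $|I_j|\big(cp_0/4-C\epsilon-C\theta^{1/3}\big)$. Choose $\epsilon$ small, and then $\theta$ small. ∎

Both populations satisfy (A2) with constants that do not depend on $\theta$ or $n$, and $\beta$ can be arbitrarily small. Together with Proposition 1, this identifies the best possible range.

**Corollary 2.** *Assume (A1), and let $\bar n(\theta)\ge1$. The following are equivalent as $\theta\to0$.*

1. *There is a decoupled design such that, for every $K$ and $\kappa$, its gap per customer tends to zero uniformly over populations that satisfy (A2) and have at most $\bar n(\theta)$ customers.*
2. *$\bar n(\theta)=o(1/\theta)$.*

## VI. Conclusions

Under (A1)–(A3), the decomposition of [1] is asymptotically exact up to an explicit population size of order $\log(1/\theta)$, and it fails within one customer of that size. For fixed risk aversion, its loss is quadratic in the number of customers. The cause is the logarithmic share of each price spike that the entity retains from every customer. Stop-loss compensation removes this effect and gives vanishing loss per customer for $o(1/\theta)$ customers. A guarantee over any larger range requires each contract to use information about the other customers, beyond their number.

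The threshold results are asymptotic in $\theta$, and under a price cap we have found only the order of the threshold. Error bounds for calibrated parameters remain to be obtained.
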